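\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\W}{\mathbf W}
\newcommand{\Id}{\mathbf I}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\n}{\mathbf n}
\newcommand{\rr}{\mathbf r}
\newcommand{\X}{\mathcal X}
\newcommand{\perr}{p_{\mathrm{err}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Exact Measurement Threshold for Noisy Support Recovery at Linear Sparsity over All Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many noisy linear measurements are needed to find the support of a vector in $\C^M$ whose $L$ non-zero coefficients are unknown and have modulus at least $\mu$. Here $L$ is proportional to $M$, and the measurement matrix may be drawn from any ensemble with at most unit average power per entry. With noise variance $\nu^2$ and $\Lambda=4\nu^2\mu^{-2}\log L$, the answer is
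$(1+o(1))\max\{\Lambda,\;L+(1-L/M)\Lambda\}$.
Above this threshold, a sparse matrix and a polynomial-time decoder succeed. Below it, the worst-case error probability tends to one for every ensemble and every decoder. Gaussian matrices need strictly more measurements when $\Lambda$ is of order $L$. The same formula, with $\log(1/\alpha)$ in place of $\log L$, governs the recovery of all but a small fraction $\alpha$ of the support or, at bounded dynamic range, of the energy.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{et} $\x\in\C^M$ have $L$ non-zero coefficients, each of modulus at least $\mu$. In noisy compressive sampling one observes
\begin{equation}\label{model}
\y=\A\x+\n,
\end{equation}
where $\A$ is a known $N\times M$ matrix and $\n$ is white Gaussian noise of variance $\nu^2$. The task is to locate the non-zero coefficients with $N$ as small as possible.

Ak\c{c}akaya and Tarokh \cite{AT} studied this task for Gaussian matrices in the linear regime $L=\lfloor M/\beta\rfloor$, $\beta>2$. They proved that a constant multiple of $L$ measurements gives exact recovery if $L\mu^4/\log L\to\infty$, and that order $L/\log\|\x\|^2$ measurements are necessary. They also introduced two approximate criteria, for which they obtained upper and lower bounds of order $L$ with different constants.

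Later work \cite{Wai,FRG,WWR,Rad,ASZ} showed that the right order for exact recovery in this regime is $L+\Lambda$, where $\Lambda=4\nu^2\mu^{-2}\log L$. For instance, the necessary condition of \cite{FRG} for maximum likelihood decoding with Gaussian matrices corresponds to $L+\Lambda/4$ in our normalization. Polynomial-time methods of optimal order are studied in \cite{NT}. For approximate recovery, Reeves and Gastpar \cite{RG1,RG2} gave bounds that are tight in their scaling, including lower bounds for arbitrary matrices.

Exact constants are available in special models. These include direct observation of $\x$ \cite{BNST}, which accounts for the factor $4$ in $\Lambda$, and Gaussian matrices with very sparse binary signals \cite{RXZ} or with a known prior \cite{RP}. For signals with a known prior, $L+o(M)$ measurements allow stable estimation \cite{WV}, even in polynomial time \cite{DJM}.

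These results do not identify the best matrix at a given noise level. The closest work on that question is the replica analysis of Tulino, Caire, Verd\'u and Shamai \cite{TCVS}, which favors matrices with orthogonal rows over Gaussian ones, and the work of Haikin, Zamir and Gavish \cite{HZ,HZG}. The latter authors conjectured that no frame amplifies noise on a random subset of its columns asymptotically less than equiangular tight frames, which in this respect behave like random matrices with orthogonal rows.

In this paper we find the threshold over all matrices, with its exact constant, for every $\beta>1$ and every scaling of $\mu$. It is attained in polynomial time. The main step is the converse, in which the Welch bound \cite{Welch} is applied repeatedly while the columns on the support are projected out in random order.

Section \ref{sec:main} contains the definitions and the results. Achievability is proved in Section \ref{sec:ach} and the converses in Section \ref{sec:conv}. Section \ref{sec:other} applies the converse method to Gaussian matrices and to unit-norm frames.

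\section{Main Results}\label{sec:main}

Fix $\beta>1$ and let $L=\lfloor M/\beta\rfloor$. In (\ref{model}), $\n\sim\mathcal N_C(0,\nu^2\Id)$. For $1\le R\le\infty$ let
\[
\X(\mu,R)=\{\x\in\C^M:\ \|\x\|_0=L,\ \ \mu\le|x_i|\le R\mu\ \text{ whenever }x_i\ne0\}.
\]
A \emph{scheme} consists of a random $N\times M$ matrix $\A$, independent of $\n$, that satisfies
\begin{equation}\label{power}
\|\A\|_F^2\le NM,
\end{equation}
and a decoder that maps $(\A,\y)$ to a set $J$ of $L$ indices. The bound (\ref{power}) is the mean power of the Gaussian ensemble of \cite{AT}. A scheme may depend on all the parameters, but not on $\x$.

Let $I$ be the support of $\x$. The three criteria of \cite{AT} declare success in the following cases:
\begin{align*}
\text{Error Metric 1:}&\qquad J=I,\\
\text{Error Metric 2:}&\qquad |I\setminus J|<\alpha L,\\
\text{Error Metric 3:}&\qquad \textstyle\sum_{i\in I\setminus J}|x_i|^2<\gamma\|\x\|^2 .
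\end{align*}
As in \cite{AT}, $\perr(\x)$ is the probability of failure over $\A$ and $\n$ for a fixed $\x$. Error Metric 1 is the case $\alpha=1/L$ of Error Metric 2. With natural logarithms, define
\begin{equation}\label{threshold}
\Lambda(\alpha)=\frac{4\nu^2\log(1/\alpha)}{\mu^2},\qquad
N^*(\alpha)=\max\Big\{\Lambda(\alpha),\ L+\Big(1-\frac LM\Big)\Lambda(\alpha)\Big\}.
\end{equation}
In all statements $\eta\in(0,1)$ is fixed and $M\to\infty$, while $\mu,\nu,N,\alpha,\gamma$ may depend on $M$ in any way.

\begin{thm}\label{A1} (Achievability for Error Metric 1)
If $N\ge(1+\eta)N^*(1/L)$, then for large $M$ there is a scheme with $\perr(\x)\le3L^{-\eta/4}$ for all $\x\in\X(\mu,\infty)$. Its matrix has $O(\log M)$ non-zero entries per column, and its decoder uses a number of arithmetic operations polynomial in $M$.
\end{thm}
\begin{IEEEproof} See Section \ref{ss:achproofs}. \end{IEEEproof}

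\begin{thm}\label{C1} (Converse for Error Metric 1)
If $N\le(1-\eta)N^*(1/L)$, then $\sup_{\x\in\X(\mu,\infty)}\perr(\x)\to1$ for every sequence of schemes.
\end{thm}
\begin{IEEEproof} See Section \ref{ss:convproofs}. \end{IEEEproof}

\begin{coro}\label{coro}
If $\nu$ is fixed and $L\mu^2/\log L\to\infty$, then $(1+o(1))L$ measurements are necessary and sufficient for Error Metric 1 on $\X(\mu,\infty)$. This holds in particular under the hypothesis $L\mu^4/\log L\to\infty$ of \cite{AT}.
\end{coro}
\begin{IEEEproof} Either hypothesis gives $\Lambda(1/L)=o(L)$. \end{IEEEproof}

\begin{thm}\label{A2} (Achievability for Error Metric 2)
There are $\alpha_0,C_1>0$, depending only on $\beta$ and $\eta$, with the following property. If $M$ is large, $1/L\le\alpha\le\alpha_0$ and $N\ge(1+\eta)N^*(\alpha)$, then some scheme has
\begin{equation}\label{errbound}
\sup_{\x\in\X(\mu,\infty)}\perr(\x)\le3\min\{\alpha^{\eta/4},e^{-\alpha L/C_1}\}\longrightarrow0 .
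\end{equation}
Its matrix has at most $C_1\log(1/\alpha)$ non-zero entries per column, and its decoder uses at most $M\alpha^{-C_1}$ arithmetic operations.
\end{thm}
\begin{IEEEproof} See Section \ref{ss:achproofs}. \end{IEEEproof}

\begin{thm}\label{C2} (Converse for Error Metric 2)
There are $\alpha_0>0$ and $R_0<\infty$, depending only on $\beta$ and $\eta$, with the following property. If $M$ is large, $1/L\le\alpha\le\alpha_0$ and $N\le(1-\eta)N^*(\alpha)$, then every scheme has $\perr(\x)\ge1-\eta$ for some $\x\in\X(\mu,R_0)$.
\end{thm}
\begin{IEEEproof} See Section \ref{ss:convproofs}. \end{IEEEproof}

\begin{thm}\label{A3} (Achievability for Error Metric 3)
For each $R<\infty$ there is $\gamma_0=\gamma_0(\beta,\eta,R)>0$ such that, if $1/L\le\gamma\le\gamma_0$ and $N\ge(1+\eta)N^*(\gamma)$, then $\sup_{\x\in\X(\mu,R)}\perr(\x)\to0$ for a sequence of polynomial-time schemes.
\end{thm}
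\begin{IEEEproof} See Section \ref{ss:achproofs}. \end{IEEEproof}

\begin{thm}\label{C3} (Converse for Error Metric 3)
There are $\gamma_0>0$ and $R_1<\infty$, depending only on $\beta$ and $\eta$, such that, if $M$ is large, $1/L\le\gamma\le\gamma_0$ and $N\le(1-\eta)N^*(\gamma)$, then every scheme has $\perr(\x)\ge1-\eta$ for some $\x\in\X(\mu,R_1)$.
\end{thm}
\begin{IEEEproof} See Section \ref{ss:convproofs}. \end{IEEEproof}

\subsection{Discussion of the Results}

The formula for $N^*$ has a geometric meaning. Since the amplitudes are unknown, a coordinate can be tested only through the part of its column that is orthogonal to the other active columns. That part must have energy $\Lambda$. For $L<N\le M$, a Gaussian matrix leaves energy $N-L$, while a random matrix with orthogonal rows leaves $M(N-L)/(M-L)$. The converse shows that no matrix leaves more to nearly all of its columns.

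Gaussian matrices need at least $(1-o(1))(L+\Lambda)$ measurements (Theorem \ref{gauss}), so the ensemble of \cite{AT} cannot reach the threshold in general. For example, if $\beta=3$ and $\Lambda=3L$, then $N^*\sim3L$, while $L+\Lambda=4L$.

The signals in Theorem \ref{C2} have bounded dynamic range. Their power therefore stays bounded when $L\mu^2$ is constant, which is the scaling used in \cite{AT} for Error Metric 2.

For Error Metrics 2 and 3, the ratio of our upper and lower bounds tends to one as $\alpha$ or $\gamma$ tends to zero. We do not determine the exact constant at a fixed distortion. Also, the degree of the polynomial running time grows as $\eta\to0$.

\section{Achievability Proofs}\label{sec:ach}

\subsection{Notation}

From now on we rescale so that $\nu=1$, and write $\ell=\log(1/\alpha)$ and $\Lambda=\Lambda(\alpha)=4\ell/\mu^2$. A subscript set selects columns of a matrix or entries of a vector. We always take $\alpha_0$ small enough and $M$ large enough in terms of $\beta$ and $\eta$.

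The constants of this section are chosen in the following order. Put
\[
\theta=\sqrt{\frac{1+\eta/2}{1+\eta}},\qquad
c_0=\frac12\min\Big\{\frac\eta\beta,1-\frac1\beta\Big\},\qquad
c_1=\frac{c_0}2(\theta-1-\log\theta)>0 .
\]
Choose $\sigma\in(0,1/2)$ whose binary entropy is at most $c_1$, and $u_0\in(0,1)$ with $2(eu_0)^{c_0}\le1/e$. Choose $\kappa\in(0,\sigma u_0/8]$ small enough for Lemma \ref{gain} below. Finally let $C=2/\min\{1,c_1,\kappa^2/2\}$ and
\[
m=\lceil C\ell\rceil,\quad b=\lceil M/m\rceil,\quad d=\min\{m,\lfloor N/b\rfloor\},\quad
s^2=\frac{NM}{bd},\quad \lambda=\Big(1+\frac\eta2\Big)\ell .
\]
Since $\alpha\ge1/L$, we have $m=O(\log M)$ and $bm/M\to1$.

\subsection{Block Matrices and Penalized Decoding}

We use blocks so short that exhaustive search is cheap, an idea that goes back to concatenated codes \cite{Forney}.

\begin{defn} (Block Scheme)
Pad $\x$ with zeros to length $bm$, permute its entries uniformly at random, and cut it into $b$ blocks of length $m$. Measure each block with an independent copy of $s\mathbf Q$, where $\mathbf Q$ consists of $d$ rows of a Haar unitary $m\times m$ matrix.

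Call a subset $J$ of a block \emph{typical} if $\big||J|-m/\beta\big|\le\kappa m$. Let $\Pi_J$ be the projection onto the column span of $\mathbf Q_J$, and $\Pi_J^\perp=\Id-\Pi_J$. In each block, with observation $\y$, the decoder selects a typical set that minimizes
\[
\|\Pi_J^\perp\y\|^2+\lambda|J| .
\]
It takes the union of the selected sets, discards padded positions, and adds or deletes arbitrary indices to reach size $L$.
\end{defn}

The resulting matrix has $bd\le N$ rows, which we complete with zero rows, and $\|\A\|_F^2\le s^2bd=NM$.

\begin{lem}\label{gain}
If $N\ge(1+\eta)N^*(\alpha)$, then every typical $J$ satisfies
\[
d-|J|\ge c_0m,\qquad s^2\,\frac{d-|J|}{m-|J|}\ge\theta(1+\eta)\Lambda .
\]
\end{lem}
\begin{IEEEproof}
If $d=m$, the first claim holds for small $\kappa$, and $s^2=NM/(bm)\ge\theta N\ge\theta(1+\eta)\Lambda$.

If $d<m$, then $s^2\ge M$ and $d/m\ge N/(bm)-1/m\ge N/M-\kappa$. Thus $(d-|J|)/m\ge N/M-1/\beta-2\kappa$. Since $N/M-1/\beta\ge\eta/\beta-o(1)$, a small $\kappa=\kappa(\beta,\eta)$ gives the first claim and also
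\[
\frac{d-|J|}{m-|J|}\ge\frac{N/M-1/\beta-2\kappa}{1-1/\beta+\kappa}\ge\theta\,\frac{N-L}{M-L}\ge\frac{\theta(1+\eta)\Lambda}{M}.
\]
\end{IEEEproof}

\begin{lem}\label{block}
Let $N\ge(1+\eta)N^*(\alpha)$. Fix the content $\x\in\C^m$ of a block, and suppose that its support $I$ is typical. Then the decoder of this block selects $I$ with probability at least $1-\alpha^{1+\eta/3}$.
\end{lem}
\begin{IEEEproof}
For a typical $J\neq I$ put $a=|I\setminus J|$, $f=|J\setminus I|$ and $D_J=\|\Pi_J^\perp s\mathbf Q\x\|$. Call $J$ \emph{near} if $a+f\le\sigma m$, and \emph{far} otherwise.

We first bound $D_J$ from below. By duality,
\[
D_J=s\max\{|\langle\mathbf z,\x\rangle|:\ \mathbf z\in\operatorname{range}(\mathbf Q^*),\ \mathbf z_J=0,\ \|\mathbf z\|=1\}.
\]
The linear constraints define a uniformly distributed subspace of dimension $d-|J|$ in $\C^{m-|J|}$. Hence, for $a\ge1$,
\[
D_J^2=s^2\|\x_{I\setminus J}\|^2\,\frac{d-|J|}{m-|J|}\,X_J\ \ge\ \frac{4a\lambda}{\theta}X_J ,
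\]
where $X_J$ is the squared length of a random projection of a unit vector, divided by its mean. The inequality uses Lemma \ref{gain}. The tail bound \cite[Lemma 2.2]{DG}, applied with doubled real dimensions, reads
\[
\PP(X_J\le u)\le(ue^{1-u})^{d-|J|}\le(ue^{1-u})^{c_0m},\qquad 0<u<1 .
\]
There are at most $e^{c_1m}$ near sets and $2^m$ sets in all. So, except with probability $e^{-c_1m}+e^{-m}$, we have $X_J>\theta$ for all near sets and $X_J>u_0$ for all far sets. Typicality gives $|a-f|\le2\kappa m$, so a far set has $a\ge\sigma m/4$. Therefore
\begin{equation}\label{dist}
D_J^2\ge4a\lambda\quad(J\text{ near}),\qquad D_J^2\ge\sigma u_0\lambda m\ge8\kappa\lambda m\quad(J\text{ far}).
\end{equation}
The first bound is trivial when $a=0$.

Fix $\mathbf Q$ satisfying (\ref{dist}). Let $\n_1=(\Pi_{I\cup J}-\Pi_J)\n$ and $\n_2=(\Pi_{I\cup J}-\Pi_I)\n$. These are projections of the noise of ranks at most $a$ and $f$. We have
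\[
\|\Pi_J^\perp\y\|^2-\|\Pi_I^\perp\y\|^2
=\|\Pi_J^\perp s\mathbf Q\x+\n_1\|^2-\|\n_2\|^2
\ge\tfrac12D_J^2-\|\n_1\|^2-\|\n_2\|^2 .
\]
Thus $J$ can be selected only if
\begin{equation}\label{noise}
\|\n_1\|^2+\|\n_2\|^2\ge\tfrac12D_J^2-\lambda(a-f).
\end{equation}
By the Chernoff bound, a projection of $\n$ of rank at most $t$ has energy at least $z$ with probability at most $u^{-t}e^{-(1-u)z}$, for any $u\in(0,1)$.

If (\ref{noise}) holds for some far set, then $\|\n\|^2\ge\kappa\lambda m$. This has probability at most $2^me^{-\kappa\lambda m/2}\le e^{-m}$.

For a near set with $a+f=t$, the right side of (\ref{noise}) is at least $t\lambda$. If $t=1$, one of $\n_1,\n_2$ vanishes. In all cases one of them has energy at least $\lambda\max\{1,t/2\}$. Taking $u=1/\lambda$, the near sets contribute at most
\[
\sum_{t\ge1}2(m\lambda)^te^{-(\lambda-1)\max\{1,t/2\}}\le6(m\lambda)^2e^{1-\lambda},
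\]
because $m\lambda e^{-(\lambda-1)/2}\le1/2$ for small $\alpha_0$. The total failure probability is at most $3\alpha^2+O(\ell^4)\alpha^{1+\eta/2}\le\alpha^{1+\eta/3}$.
\end{IEEEproof}

\subsection{Proofs of the Achievability Theorems}\label{ss:achproofs}

\subsubsection{Proof of Theorems \ref{A1} and \ref{A2} (Error Metrics 1 and 2)}
Let $p=\alpha^{1+\eta/3}$. A block can fail in three ways: its support is too large to be typical, it is too small to be typical, or it is typical and wrongly decoded.

The support size of a block is hypergeometric with mean $(1/\beta+o(1))m$. By Hoeffding's inequality \cite{Hoe}, each of the first two failures has probability at most $e^{-\kappa^2m/2}\le p$. The support sizes are multivariate hypergeometric, hence negatively associated \cite{JP}. So any $u$ given blocks all fail in the first way with probability at most $p^u$, and likewise in the second way. The same bound holds for the third way by Lemma \ref{block}, since the blocks are independent given the permutation.

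Take $u=\lceil\alpha L/(3m)\rceil$. The probability that some kind of failure occurs in at least $u$ blocks is at most
\[
3\binom bu p^u\le3\Big(\frac{3e\,bm\,p}{\alpha L}\Big)^u\le3\alpha^{\eta u/4}.
\]
Otherwise the union of the selected sets differs from the support in at most $3(u-1)m<\alpha L$ positions. After its size is adjusted to $L$, it still misses fewer than $\alpha L$ indices. Since $u\ge\max\{1,\alpha L/(6C\ell)\}$, this proves the bound in (\ref{errbound}). That bound tends to zero, as one sees by separating $\alpha\le L^{-1/2}$ from $\alpha>L^{-1/2}$.

Each column has at most $m$ non-zero entries, and the decoder solves at most $b2^m$ least squares problems of size at most $m$. This proves Theorem \ref{A2}. Theorem \ref{A1} is the case $\alpha=1/L$.

\subsubsection{Proof of Theorem \ref{A3} (Error Metric 3)}
Let $\alpha=\max\{\gamma/R^2,1/L\}$. Then $N^*(\alpha)\le(1+2\log R/\log(1/\gamma))N^*(\gamma)$, so Theorem \ref{A2} applies with $\eta/2$ when $\gamma_0$ is small. On success, fewer than $\gamma L/R^2$ indices are missed. Their energy is less than $\gamma L\mu^2\le\gamma\|\x\|^2$.

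\section{Proofs of Converses}\label{sec:conv}

Throughout this section $N\le(1-\eta)N^*(\alpha)$, and $\A$ is a fixed matrix satisfying (\ref{power}). All estimates are uniform in $\A$, $\mu$ and $\alpha$.

\subsection{Weak Columns and the Welch Bound}

Put $h=(1-\eta/2)\Lambda$ and $\B=\A/\sqrt h$. Let $c=c(\beta,\eta)>0$ be a small constant, and augment the columns of $\B$ to
\[
\mathbf g_i=(\B\mathbf e_i,\ \sqrt c\,\mathbf e_i)\in\C^{N+M}.
\]
The extra coordinates will keep the dynamic range of the hard signals bounded.

For an index set $K$ and any index $i$, let $\rr_i(K)$ be the component of $\mathbf g_i$ orthogonal to $\{\mathbf g_j:j\in K\setminus\{i\}\}$. Let $v_i(K)=\|\rr_i(K)\|^2$, which is at least $c$. We call $i$ \emph{weak for $K$} if $v_i(K)\le1$. It is then weak for every superset of $K$.

Let $\pi$ be a uniform random permutation of $\{1,\dots,M\}$, let $K_k=\{\pi(1),\dots,\pi(k)\}$, and set
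\[
k_1=\lfloor(1-\eta/2)L\rfloor,\qquad k_2=\lfloor(1-\eta/3)L\rfloor,\qquad k_3=\lfloor(1-\eta/4)L\rfloor .
\]

\begin{lem}\label{weak}
If $c$ is small enough, then with probability $1-o(1)$ at least $cM$ indices are weak for $K_{k_1}$.
\end{lem}
\begin{IEEEproof}
Let $\mathcal G$ be the event that fewer than $cM$ indices are weak for $K_{k_1}$. On $\mathcal G$ the same is true for $K=K_k$ whenever $k\le k_1$. The diagonal entries of an inverse Gram matrix are reciprocal squared distances, so on $\mathcal G$
\begin{equation}\label{trace}
\tr\big[c(c\Id+\B_K^*\B_K)^{-1}\big]=\sum_{i\in K}\frac c{v_i(K)}\le cM+ck\le2cM .
\end{equation}

\emph{Case 1: $\Lambda\le\eta L/4$.} Here $N\le(1-3\eta/4)L$. For $k=k_1$ the left side of (\ref{trace}) is at least $k_1-N\ge\eta L/4-1$. So $\mathcal G$ is empty for small $c$.

\emph{Case 2: $\Lambda\ge M$.} Here $N\le(1-\eta)\Lambda$. The average of $\|\mathbf g_i\|^2$ is at most $N/h+c\le1-\eta/4$. At least $\eta M/4$ indices are therefore weak for the empty set, and again $\mathcal G$ is empty.

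\emph{Case 3: $\eta L/4<\Lambda<M$.} Appending zero rows preserves (\ref{power}) and all the $v_i(K)$. We may thus assume
\begin{equation}\label{Nval}
N=\lceil k_1+(1-\eta)(1-k_1/M)\Lambda\rceil\le M .
\end{equation}
Now $h$, $N-k_1$ and $M-k_1$ are all of order $M$, and $\|\B\|_F^2=O(M)$. Put $t=c^{1/4}$. The constants in $O(\cdot)$ below depend on $\beta$ and $\eta$, but not on $c$.

For $K=K_k$ with $k<k_1$, let $U$ be the set of indices outside $K$ that are not weak. Let $\mathbf\Gamma$ be the Gram matrix of the unit vectors $\rr_i(K)/\sqrt{v_i(K)}$, $i\in U$. Define
\[
d_j=\sum_{i\in U}|\Gamma_{ij}|^2\ge1,\qquad \tilde d_j=\min\{d_j,1/t\},\qquad
w_k=\frac1{M-k}\sum_{j\in U}(\tilde d_j-1).
\]
We claim the following robust form of the Welch bound: on $\mathcal G$,
\begin{equation}\label{welch}
w_k\ge\frac{M-k}{N-k}-1-O(t).
\end{equation}

By the Schur complement formula, the Gram matrix of the $\rr_i(K)$, $i\in U$, is
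\begin{equation}\label{schur}
c\Id+\B_U^*\W\B_U,\qquad \W=c(c\Id+\B_K\B_K^*)^{-1}.
\end{equation}
The spectrum of $\W$ consists of $N-k$ ones and the spectrum of the matrix in (\ref{trace}). Hence at most $N-k+2t^2M$ eigenvalues of $\W$ exceed $t^2$. Split $\W$ at this level. The Gram matrix becomes a sum of two positive semidefinite matrices, one of rank at most $N-k+2t^2M$ and the other of trace at most $cM+t^2\|\B\|_F^2=O(t^2)M$. The matrix $\mathbf\Gamma$ has such a decomposition too, because $v_i(K)>1$ on $U$. By Weyl's inequality,
\[
\tr\big[\mathbf\Gamma(\mathbf\Gamma+t\Id)^{-1}\big]\le N-k+O(t)M .
\]
The spectral measure of $\mathbf\Gamma$ at $\mathbf e_j$ has first moment $1$ and second moment $d_j$. Jensen's inequality for its size-biased version gives $[\mathbf\Gamma(\mathbf\Gamma+t\Id)^{-1}]_{jj}\ge1/(d_j+t)$. Also $1/\tilde d_j\le1/(d_j+t)+2t$. Thus $\sum_{j\in U}1/\tilde d_j\le N-k+O(t)M$, and the Cauchy--Schwarz inequality yields
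\[
\sum_{j\in U}\tilde d_j\ge\frac{|U|^2}{N-k+O(t)M}.
\]
Since $M-k-cM\le|U|\le M-k$ on $\mathcal G$, this proves (\ref{welch}).

Next we follow a potential along the permutation. Give an index $i\notin K_k$ the value $\psi_i=0$ if it is weak for $K_k$, and $\psi_i=1+\log v_i(K_k)$ otherwise. Let $\Psi_k$ be the average of these $M-k$ values.

Suppose that $\pi(k+1)=j$. No value increases. If $j\in U$, then $v_i$ is multiplied by $1-|\Gamma_{ij}|^2$ for each $i\in U\setminus\{j\}$, so $\psi_i$ falls by at least $|\Gamma_{ij}|^2$. This remains true if $i$ becomes weak, since $\psi_i$ then falls by at least $1$. The sum of the values therefore falls by at least
\[
Y_k=\begin{cases}\psi_j+\tilde d_j-1,&j\in U,\\ 0,&j\notin U.\end{cases}
\]
Given $\pi(1),\dots,\pi(k)$, the mean of $Y_k$ is $\bar Y_k=\Psi_k+w_k$. Hence
\[
\Psi_{k+1}\le\frac{(M-k)\Psi_k-Y_k}{M-k-1}=\Psi_k-\frac{w_k}{M-k-1}+\frac{\bar Y_k-Y_k}{M-k-1}.
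\]
This holds for every outcome, whether or not $\mathcal G$ occurs. Let $Z$ be the sum of the last terms over $k<k_1$. They are martingale differences, and $0\le Y_k\le O(\log M)+1/t$, so $\E Z^2\to0$.

On $\mathcal G$ we have $\Psi_{k_1}\ge1-O(c)$. By (\ref{power}) and the concavity of the logarithm, we also have
\[
\Psi_0\le1+\log\frac{N/h+c}{1-c}=1+\log\frac Nh+O(c).
\]
Finally, (\ref{welch}) and (\ref{Nval}) give
\[
\sum_{k<k_1}\frac{w_k}{M-k-1}\ge\sum_{k<k_1}\Big(\frac1{N-k}-\frac1{M-k}\Big)-O(t)
=\log\frac N{(1-\eta)\Lambda}-O(t)-o(1).
\]
Together these show that, on $\mathcal G$ and for small $c$,
\[
Z\ge\log\frac{1-\eta/2}{1-\eta}-O(t)-o(1)\ge\frac\eta4 .
\]
Chebyshev's inequality gives $\PP(\mathcal G)\to0$.
\end{IEEEproof}

We now fix $c$. The next lemma finds weak indices outside $K_{k_3}$ whose residuals are nearly orthogonal. Its second step follows the principle that conditioning on randomly chosen coordinates reduces correlations; see, for example, \cite{RT}.

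\begin{lem}\label{decor}
Let $\zeta=\eta/10$. There is $c'=c'(\beta,\eta)>0$ such that, with probability at least $1-\eta/2$ over $\pi(1),\dots,\pi(k_3)$, there are a set $K\subset K_{k_3}$ and a set $T$ disjoint from $K_{k_3}$ with $|T|\ge c'M$ and
\[
v_i(K)\le1,\qquad|\langle\rr_i(K),\rr_j(K)\rangle|\le\zeta\qquad(i,j\in T,\ i\ne j).
\]
\end{lem}
\begin{IEEEproof}
Choose an integer $q$ with $(1-c/2)^q\le\eta/20$, and $c_2\in(0,c/2]$ with $qc_2\beta/(\beta-1)\le\eta/20$. Let $\tau$ be the first $k$ such that at least $c_2M$ indices outside $K_k$ are weak for $K_k$.

\emph{Step 1: $\PP(\tau>k_2)\le\eta/8$.} Let $p_k$ be the probability that $\pi(k+1)$ is weak for $K_k$. It is non-decreasing in $k$, so some $k\in[k_1,k_2-q]$ has $p_{k+q}-p_k=O(1/M)$. Let $V=K_{k+q}\setminus K_k$.

Suppose that $\tau>k_2$ and that the conclusion of Lemma \ref{weak} holds. Then at least $cM/2$ members of $K_{k_1}$ are weak for $K_{k_1}$, hence for $K_{k+q}$. So one of three events occurs.
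\begin{itemize}
\item At least $cM/2$ members of $K_{k+q}$ are weak for $K_{k+q}$, but none lies in $V$. Given the set $K_{k+q}$, the subset $V$ is uniform, so this has probability at most $(1-c/2)^q$.
\item Some member of $V$ is weak for $K_{k+q}$ but not for $K_k$. This has probability at most $q(p_{k+q-1}-p_k)=o(1)$.
\item Some member of $V$ is weak for $K_k$, and $\tau>k$. This has probability at most $qc_2M/(M-L)$.
\end{itemize}
The total is at most $\eta/10+o(1)$.

\emph{Step 2.} Condition on $\pi(1),\dots,\pi(\tau)$ with $\tau\le k_2$. Let $H$ be the set of indices outside $K_\tau$ that are weak for $K_\tau$. For $\tau\le k<k_3$, join distinct $i,j\in H\setminus K_k$ by an edge if $|\langle\rr_i(K_k),\rr_j(K_k)\rangle|>\zeta$. Let $E_k$ be the number of edges.

The sum $\sum_{i\in H\setminus K_k}v_i(K_k)$ is at most $M$ and is non-increasing in $k$. If $\pi(k+1)$ is a vertex $j$, then each neighbor $i$ loses $|\langle\rr_i,\rr_j\rangle|^2/v_j\ge\zeta^2$. The conditional mean of the loss is thus at least $2\zeta^2E_k/M$, and so $\sum_k\E E_k\le M^2/(2\zeta^2)$.

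There are at least $\eta L/12-1$ values of $k$, so one of them has $\E E_k=O(M)$. For this $k$, Markov's inequality gives $E_k\le C_2M$ with probability at least $1-\eta/8$, where $C_2=C_2(\beta,\eta)$. Also, $n_0=|H\setminus K_{k_3}|$ is hypergeometric with mean at least $(1-1/\beta)c_2M$, and it exceeds half of this with probability $1-o(1)$. By Tur\'an's theorem, $H\setminus K_{k_3}$ then contains an independent set $T$ of size at least $n_0^2/(2E_k+n_0)\ge c'M$. Take $K=K_k$.
\end{IEEEproof}

\subsection{Proofs of the Converse Theorems}\label{ss:convproofs}

\subsubsection{Proof of Theorems \ref{C1} and \ref{C2} (Error Metrics 1 and 2)}
We use a random signal whose law does not depend on $\A$. Fix a probability density $\phi$ on $\C$, supported where the real and imaginary parts lie in $[0,1]$, such that $\sqrt\phi$ is continuously differentiable. Let $S_0=K_{k_3}$ and $S_1=K_L\setminus S_0$. Put
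\[
x_i=\mu(1+\omega\xi_i)\ \ (i\in S_0),\qquad x_i=\mu\ \ (i\in S_1),\qquad x_i=0\ \text{ otherwise},
\]
where the $\xi_i$ are independent with density $\phi$ and $\omega=\omega(\beta,\eta)$ is chosen below. Then $\x\in\X(\mu,R_0)$ with $R_0=1+2\omega$.

Let $F$ be the joint density of $\boldsymbol\xi$ and $C_0=\|\nabla\sqrt\phi\|_{L^2}$. The derivative of $\sqrt F$ in a direction $\mathbf z$ has $L^2$ norm at most $C_0\|\mathbf z\|$, because $\int\sqrt\phi\,\nabla\sqrt\phi=0$ removes the cross terms. Consequently
\begin{equation}\label{shift}
\PP\big(F(\boldsymbol\xi+\mathbf z)<F(\boldsymbol\xi)/4\big)\le4\big\|\sqrt{F(\cdot+\mathbf z)}-\sqrt F\big\|_{L^2}^2\le4C_0^2\|\mathbf z\|^2 .
\end{equation}

Condition on values of $\pi(1),\dots,\pi(k_3)$ for which Lemma \ref{decor} provides $K$ and $T$. The set $S_1$ is still uniform in the complement of $S_0$, where its density is bounded away from $0$ and $1$. Choose $\lceil4\alpha L\rceil$ disjoint groups in $T$, each of size at least $c'/(10\alpha)$. This is possible because $\lceil4\alpha L\rceil\le5\alpha L$ and $\alpha_0$ is small. We claim that every group $G$ satisfies
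\begin{equation}\label{group}
\PP(J\cap G=S_1\cap G)\le\eta/4 .
\end{equation}

For $j\in T$ we can write $\rr_j(K)=(\B\mathbf u_j,\sqrt c\,\mathbf u_j)$, where $\mathbf u_j=\mathbf e_j-\mathbf b_j$ and $\mathbf b_j$ is supported on $K$. Since $v_j(K)\le1$, we have $\|\mathbf b_j\|\le c^{-1/2}$. Define the unit vectors
\[
\mathbf q_j=\big(\rr_j(K),\ \sqrt{1-v_j(K)}\,\mathbf e_j\big)\in\C^{N+2M}.
\]
Their pairwise inner products have modulus at most $\zeta$, and the first $N$ coordinates of $\sqrt h\,\mathbf q_j$ form $\A\mathbf u_j$. Extend $\n$ by independent coordinates to a standard complex Gaussian vector $\tilde\n\in\C^{N+2M}$. The variables $Z_j=\sqrt2\operatorname{Re}\langle\mathbf q_j,\tilde\n\rangle$ are standard normal with correlations at most $\zeta$.

Let $i$ minimize $Z_i$ over $G\cap S_1$, and let $j$ maximize $Z_j$ over $G\setminus S_1$. Call the outcome \emph{regular} if these two sets are non-empty and
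\begin{equation}\label{regular}
\min\{Z_j,-Z_i\}\ge\sqrt{2(1-2\zeta)\ell},\qquad
F\Big(\boldsymbol\xi+\frac{\mathbf b_i-\mathbf b_j}\omega\Big)\ge\frac{F(\boldsymbol\xi)}4 .
\end{equation}

By Chebyshev's inequality, both sets have size at least a constant times $1/\alpha$, except with probability $O(\alpha)$. By Slepian's inequality \cite{Sle}, the maximum of $n$ standard normal variables with correlations at most $\zeta$ stochastically dominates $\sqrt\zeta\,g_0+\sqrt{1-\zeta}\max_{1\le k\le n}g_k$, where the $g_k$ are independent and standard normal. The latter is $(1+o(1))\sqrt{2(1-\zeta)\log n}$ in probability as $n\to\infty$. For small $\alpha_0$, the sets are therefore non-empty and the first condition in (\ref{regular}) holds, except with probability $\eta/12$.

The pair $(i,j)$ is independent of $\boldsymbol\xi$. By (\ref{shift}), the second condition fails with probability at most $16C_0^2/(c\omega^2)$. We choose $\omega$ so that this equals $\eta/12$.

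On regular outcomes, apply the map
\begin{equation}\label{swap}
\x\mapsto\x+\mu(\mathbf u_j-\mathbf u_i),\qquad\tilde\n\mapsto\tilde\n-\mu\sqrt h\,(\mathbf q_j-\mathbf q_i).
\end{equation}
It leaves $\y$ unchanged, replaces $i$ by $j$ in $S_1$, and translates $\boldsymbol\xi$ by $(\mathbf b_i-\mathbf b_j)/\omega$. Since $\mu^2h=4(1-\eta/2)\ell$, the logarithm of the density of $\tilde\n$ increases by
\[
\mu\sqrt{2h}\,(Z_j-Z_i)-\mu^2h\|\mathbf q_j-\mathbf q_i\|^2
\ge8\ell\sqrt{1-\tfrac\eta2}\,\Big(\sqrt{1-2\zeta}-(1+\zeta)\sqrt{1-\tfrac\eta2}\Big)=c_3\ell .
\]
Here $c_3>0$ because $\zeta=\eta/10$. The joint density of $(S_1,\boldsymbol\xi,\tilde\n)$, with respect to counting measure times Lebesgue measure, thus grows by a factor of at least $\alpha^{-c_3}/4$.

The map (\ref{swap}) is injective on the regular outcomes with $J\cap G=S_1\cap G$. Indeed, the image determines $\y$, hence $J$, hence the original $S_1\cap G$. Comparing this with the new $S_1$ determines $(i,j)$. For each fixed $(S_1,i,j)$ the map is a translation, so it preserves the reference measure. Since the image has probability at most one, these outcomes have probability at most $4\alpha^{c_3}\le\eta/12$. This proves (\ref{group}).

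If the decoder succeeds, then $I$ and $J$ differ in fewer than $2\alpha L$ positions, so they agree on at least half of the groups. By (\ref{group}) and Markov's inequality, this has conditional probability at most $\eta/2$. Adding the exceptional probability in Lemma \ref{decor}, the probability of success is at most $\eta$ for every $\A$ satisfying (\ref{power}).

Now average over the matrix of the scheme. Since the signal is independent of it, some $\x\in\X(\mu,R_0)$ has $\perr(\x)\ge1-\eta$. This proves Theorem \ref{C2}. For Theorem \ref{C1}, take $\alpha=1/L$ and note that its hypothesis remains true when $\eta$ is replaced by any smaller positive number.

\subsubsection{Proof of Theorem \ref{C3} (Error Metric 3)}
Let $R_1=R_0(\beta,\eta/2)$ and $\alpha=\gamma R_1^2$. On $\X(\mu,R_1)$, success for Error Metric 3 implies $|I\setminus J|<\alpha L$. Moreover $N^*(\alpha)\ge(1-2\log R_1/\log(1/\gamma))N^*(\gamma)$. For small $\gamma_0$, Theorem \ref{C2} therefore applies with $\eta/2$.

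\section{Gaussian Matrices and Unit-Norm Frames}\label{sec:other}

We first justify the comparison with the Gaussian ensemble made in Section \ref{sec:main}.

\begin{thm}\label{gauss} (Converse for Gaussian Matrices)
Let $\A$ have independent $\mathcal N_C(0,1)$ entries, and let $N\le(1-\eta)(L+\Lambda(1/L))$. For Error Metric 1 and any decoders, $\sup_{\x\in\X(\mu,\infty)}\perr(\x)\to1$.
\end{thm}
\begin{IEEEproof}
In Section \ref{sec:conv}, the assumptions on $N$ and $\A$ were used only in Lemma \ref{weak}. It suffices to prove its conclusion with probability $1-o(1)$ over $(\A,\pi)$. Case 1 is unchanged.

Let $\Lambda>\eta L/4$ and condition on $K=K_{k_1}$ and $\A_K$. If $cM$ members of $K$ are weak, we are done. Otherwise (\ref{trace}) holds, and so
$\tr\W\le N-k_1+2cM\le(1-\eta)\Lambda+2cM$.
By the formula (\ref{schur}), the $v_i(K)$ with $i\notin K$ are independent with mean $c+h^{-1}\tr\W$, which is at most $1-\eta/4$ for small $c$. Each such index is weak with probability at least $\eta/4$, and the law of large numbers completes the proof.
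\end{IEEEproof}

The idea of Lemma \ref{weak} also has a simple non-asymptotic form.

\begin{thm}\label{frames} (Noise Amplification)
Let $L\le N\le M$, let $\A$ be any $N\times M$ matrix with unit-norm columns, and let $I$ be a uniform random set of $L$ indices. With the convention that a singular matrix contributes $+\infty$,
\[
\E\,\frac1L\tr(\A_I^*\A_I)^{-1}\ \ge\ \frac{N(M-L+1)}{M(N-L+1)} .
\]
\end{thm}
\begin{IEEEproof}
We may assume that any $L$ columns are linearly independent. Let $V_k$ be the squared distance from a random column to the span of $k$ other random columns.

After $k\le L-2$ columns are projected out, the remaining $n=M-k$ columns lie in a space of dimension $d=N-k$. Their normalized Gram matrix satisfies $\tr\mathbf\Gamma^2\ge n^2/d$. So the average of $|\Gamma_{ij}|^2$ over $i\ne j$ is at least $(n-d)/(d(n-1))$, which is the Welch bound. Projecting out column $j$ multiplies the squared length of column $i$ by $1-|\Gamma_{ij}|^2$. By Jensen's inequality,
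\[
\E\log V_{k+1}-\E\log V_k\le\log\frac{(M-k)(N-k-1)}{(M-k-1)(N-k)} .
\]
Summing gives $\E\log V_{L-1}\le\log\frac{M(N-L+1)}{N(M-L+1)}$. The left side of the theorem equals $\E[1/V_{L-1}]$, which is at least $\exp(-\E\log V_{L-1})$.
\end{IEEEproof}

When $L$, $N$ and $M$ grow proportionally, this bound tends to the noise amplification of random matrices with orthogonal rows. That is the MANOVA value whose optimality was conjectured in \cite{HZ,HZG}.

\end{document}
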